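\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\calclayout
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\EE{{\mathbb E}}\def\PP{{\mathbb P}}\def\RR{{\mathbb R}}\def\ZZ{{\mathbb Z}}
\def\S{{\mathcal S}}\def\K{{\mathcal K}}\def\CC{{\mathcal C}}
\def\LL{{\mathcal L}}\def\JJ{{\mathcal J}}
\newcommand{\fr}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Continuous time limits of convex function approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
This paper asks what the tangent lower bound and the interpolation upper
bound for a Bermudan option converge to when the exercise dates are refined
together with the grid. If the mesh is any fixed multiple of the square root
of the time step, each bound converges to an American option price in an
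explicit local volatility model, and neither model is the one supplied to
the algorithm. The tangent scheme is not monotone. Its limit is obtained
from an entropy inequality which drives the kinks of the approximation to
the midpoints of the grid cells. For smooth uniformly convex European claims
on several assets and small multiples, the tangent scheme converges instead
to the solution of a fully nonlinear equation containing the quantization
error of the lattice.
\end{abstract}
\maketitle

\section{Introduction}

A convex value function can be bounded from below by its tangents on a grid
and from above by its linear interpolant. Yee \cite{yee}, extending Hinz
\cite{hinz}, applies one of these operations at every step of the Bellman
recursion and obtains tight bounds for a Bermudan put. The number of dates
is fixed in that analysis. If the time step $\Delta$ shrinks with the mesh
$h$, each step commits a smaller error, but there are more steps and the
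errors all have the same sign. What do the two schemes price then? This
paper answers the question at the critical scale $h=\lambda\sqrt\Delta$, for
every $\lambda>0$. Let the asset have local variance $\sigma^2z^2$, let $N$
be standard normal, and let $D$ be the distance from $\sigma zN$ to
$\lambda\ZZ$. The two bounds converge to American option prices under the
local variances
\begin{equation}\label{intro}
a^-(z)=\sigma^2z^2-\EE[D^2],\qquad a^+(z)=\sigma^2z^2+\EE[D(\lambda-D)].
\end{equation}
The first formula is the main result. The tangent scheme is nonlinear and
does not preserve the order of functions, so it is not evident that its
limit belongs to any model. With two or more assets it does not: the scheme
can give the smaller of two payoffs the larger price, even in the limit.

The closest earlier results give conditions under which the accumulated
error vanishes. Semi-Lagrangian schemes with linear interpolation converge
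when $h^2/\Delta\to0$ \cite{dj}, and \cite{fvz} shows for path dependent
options that repeated interpolation can spoil convergence. The error of
max-plus approximations, which also use maxima of simple functions, is
bounded in \cite{agl} by summing the errors of monotone projections. The
sampling error under time refinement is studied in \cite{jm}, without
function approximation. In contrast, this paper determines the accumulated
error where it does not vanish. The interpolation scheme is a Markov chain
approximation, so the formula for $a^+$ is the one suggested by \cite{kd}.
Neither that theory nor the viscosity method of \cite{bs} covers tangents,
and the limits found here for them appear to be new. The idea that bounded
entropy production forces local equilibrium is borrowed from the theory of
hydrodynamic limits \cite{gpv}. The new ingredient is an entropy for the
tangent scheme.

Sections \ref{secModel} and \ref{secApprox} describe the decision problem
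and the two schemes. Section \ref{secConv} reduces their convergence to a
question about the position of the kinks. That question is settled for
tangents in Section \ref{secLower} and for interpolation in Section
\ref{secUpper}. Section \ref{secMulti} treats several assets, Section
\ref{secNum} evaluates the formulas, and Section \ref{secEnd} records what
is left open. Throughout, $C$ denotes a constant which may change between
lines and does not depend on the number of dates.

\section{Markov decision process}\label{secModel}

An option expires at time $1$ and may be exercised at the times $t\Delta$,
where $t=0,\dots,T$ and $\Delta=1/T$. The asset follows the Black--Scholes
model with interest rate $\kappa\ge0$ and volatility $\sigma>0$. Between
dates its price is therefore multiplied by an independent copy of
\begin{equation}\label{logn}
\exp\big((\kappa-\sigma^2/2)\Delta+\sigma\sqrt\Delta\,N\big).
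\end{equation}
Exercise at price $z$ pays $r(z)$, where $r:[0,\infty)\to[0,\infty)$ is
convex, non-increasing and $L$-Lipschitz. The main example is the put
$r(z)=(K-z)^+$.

Let $\CC$ be the set of convex, non-increasing, $L$-Lipschitz functions $u$
on $[0,\infty)$ with $0\le u(0)\le r(0)$. For $u\in\CC$, write $u'$ for the
right derivative and $u''$ for the second derivative, which is a measure on
$(0,\infty)$ of mass at most $L$.

\subsection{American value functions}

Call $a:(0,\infty)\to(0,\infty)$ a local variance if it is smooth and
$a(z)\le C(1+z^2)$. Let $dZ_s=\kappa Z_s\,ds+\sqrt{a(Z_s)}\,dB_s$, with
absorption at zero, and put
\[
V_a(s,z)=\sup_{\tau\le1-s}\EE_z[e^{-\kappa\tau}r(Z_\tau)],\qquad
\LL_a=\partial_s+\tfrac12a(z)\partial_{zz}+\kappa z\partial_z-\kappa,
\]
where $\tau$ ranges over stopping times. The true American price corresponds
to $a^0(z)=\sigma^2z^2$. Write $O=(0,1)\times(0,\infty)$. Limits will be
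recognized through the following form of the usual verification argument.

\begin{lemma}\label{verify}
Let $v$ be continuous on $[0,1]\times[0,\infty)$ with $v(s,\cdot)\in\CC$,
$v\ge r$ and $v(1,\cdot)=r$. Suppose that, as distributions, $\LL_av\le0$ on
$O$ and $\LL_av=0$ on $U=O\cap\{v>r\}$. Then $v=V_a$.
\end{lemma}
\begin{proof}
Note that $0\le v\le r(0)=v(s,0)$. Let $v^\varepsilon$ be a mollification of
$v$ at scale $\varepsilon$ in both variables. Since $v_{zz}\ge0$ and $v_z$
is bounded,
\[
|\LL_av^\varepsilon-(\LL_av)^\varepsilon|\le
C\varepsilon(1+v^\varepsilon_{zz})
\]
on each compact subset of $O$. Each $v_{zz}(s,\cdot)$ has mass at most $L$,
so the right side is bounded and tends to zero in $L^1$. The law of $Z_s$
has a density on $(0,\infty)$ \cite[Section 4.11]{im}, so the expected time
integral of this error, up to the exit from the compact set, tends to zero.
By It\^o's formula, the discounted value of $v$ along the diffusion is a
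supermartingale up to the exit from any compact subset of $O$, and a
martingale up to the exit from any compact subset of $U$.

Now exhaust these sets and use bounded convergence. The first property gives
$v\ge V_a$, because nothing is gained by waiting after absorption. The
second gives $v\le V_a$, because $v=r$ at the exit from $U$. This covers
$s>0$, and both functions are continuous in $s$.
\end{proof}

\section{Approximation}\label{secApprox}

For each $T$, replace \eqref{logn} by a disturbance sampling. Represent it
by a positive random variable $W$ and let $\K u(z)=e^{-\kappa\Delta}\EE u(Wz)$.
All limits below are taken as $T\to\infty$, possibly along a subsequence.

\begin{assumption}\label{assW}
$\EE W=e^{\kappa\Delta}$, and $\xi=\sqrt T(W-1)$ converges in distribution
to $\sigma N$ with $\EE\xi^2\to\sigma^2$.
\end{assumption}

This holds for \eqref{logn} itself, and for its local averages on $n$
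intervals of equal probability when $n\to\infty$ at any speed. It holds for
the extreme point sampling of \cite[Section 6]{yee} when the truncation
preserves the mean, discards vanishing probability, and is partitioned into
intervals of length $o(\sqrt\Delta)$. The assumption makes $\xi^2$ uniformly
integrable. In particular,
\begin{equation}\label{tail}
\EE[1+W;\,|W-1|>\delta]=o(\Delta)\qquad\text{for each }\delta>0.
\end{equation}

Take a grid $0=g_0<\dots<g_m$, depending on $T$, with $g_m\to\infty$. Its
cells are $I_k=(g_{k-1},g_k]$, and $h(z)$ is the length of the cell
containing $z$.

\begin{assumption}\label{assG}
$\sqrt T\,h(z)\to\lambda(z)$ uniformly on compact subsets of $(0,\infty)$,
where $\lambda$ is smooth and $0<\lambda(z)\le C(1+z)$.
\end{assumption}

Define $\S^-u(z)=\max_k\{u(g_k)+u'(g_k)(z-g_k)\}$, and let $\S^+u$ be the
linear interpolant of $u$, continued as a constant beyond $g_m$. With $\S$
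equal to $\S^-$ or $\S^+$, the modified Bellman recursion of \cite{yee} is
\begin{equation}\label{scheme}
v_T=\S r,\qquad c_t=\S\K v_{t+1},\qquad v_t=\max(\S r,c_t).
\end{equation}
All these functions lie in $\CC$. Superscripts $\pm$ are added when the
choice of $\S$ matters.

The operator $\S^-$ is not monotone, so it does not satisfy
\cite[Assumption 6]{yee}. On the grid $\{0,2\}$, the functions
$(3-2z)^+\le((2-z)^+)^2$ are sent to $(3-2z)^+$ and $(4-4z)^+$, whose order
is reversed at $z=1$. With local averages $v^-_t$ is still a lower bound,
since this needs only Jensen's inequality and $\S^-u\le u$.

\subsection{Second derivatives}

Write a real number as $x=[x]+\fr x$ with $[x]\in\ZZ$ and
$\fr x\in(-\frac12,\frac12]$. Let $x(z)$ be the increasing piecewise linear
function with $x(g_k)=k+\frac12$, continued linearly beyond $g_m$. Then
$z\in I_k$ gives $[x(z)]=k$. The \emph{offset} $\theta(z)=\fr{x(z)}$ is $0$
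at the midpoint of a cell and $\frac12$ at a grid point. Let $\widehat\PP$
be the probability measure with density $e^{-\kappa\Delta}W$.

The next lemma says that, on second derivatives, the two operators perform
the familiar operations of primal and dual quantization (see \cite{jp}).

\begin{lemma}\label{gamma}
Let $u\in\CC$.
\begin{enumerate}
\item $(\S^-u)''$ is obtained by moving the mass of $u''$ in each cell to
its barycentre, and discarding the mass beyond $g_m$.
\item $(\S^+u)''$ is carried by the grid, and
$\int_{I_k}(\S^+u-u)\,dz=\frac12|I_k|^2\int_{I_k}(\frac14-\theta^2)\,du''$.
\item $(\K u)''$ is the image of $u''\otimes\widehat\PP$ under
$(y,W)\mapsto y/W$.
\end{enumerate}
\end{lemma}
\begin{proof}
The tangents at $g_k$ and $g_{k-1}$ differ by $\int_{I_k}(z-y)\,u''(dy)$,
which gives (1). The error of the trapezoidal rule is
$\frac12\int_{I_k}(y-g_{k-1})(g_k-y)\,u''(dy)$, which gives (2). Part (3)
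follows from $(\K u)'(z)=\widehat\EE u'(Wz)$.
\end{proof}

Put $\rho(z)=\sigma z/\lambda(z)$, and let $\zeta(y)=x(y/W)-x(y)$ be the
displacement in (3), measured in cells. Two properties will be used.
\begin{itemize}
\item[(P1)] If $y_T\to y\in(0,\infty)$, then $\zeta(y_T)\to\rho(y)N$ in
distribution under $\widehat\PP$.
\item[(P2)] For a compact interval $J\subset(0,\infty)$, the variables
$\zeta(y)^2\mathbf 1_{\{y/W\in J\}}$ with $y\in J$ and $T$ large are
uniformly integrable under $\widehat\PP$.
\end{itemize}
The first holds because $x'=1/h$, because $\sqrt T(1/W-1)\to-\sigma N$ in
distribution, and because the density of $\widehat\PP$ tends to one in
$L^1$. The second holds because $W\le C$ and $|\zeta(y)|\le C|\xi|$ on the
event in question.

\subsection{The variance of one step}

Let $\psi(x)=x^2-\fr x^2=\max_{k\in\ZZ}(2kx-k^2)$ and define
\begin{equation}\label{atheta}
a(z,\theta)=\lambda(z)^2\,\EE\psi(\theta+\rho(z)N)
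=\sigma^2z^2+\lambda(z)^2\big(\theta^2-\EE\fr{\theta+\rho(z)N}^2\big).
\end{equation}
Put $a^-(z)=a(z,0)$ and $a^+(z)=a(z,\frac12)$. These are the functions in
\eqref{intro} with $\lambda=\lambda(z)$. They are local variances and
$a^-<a^0<a^+$. Since $\psi$ is even and convex, so is $a(z,\cdot)$, and hence
\begin{equation}\label{convex}
0\le a(z,\theta)-a^-(z)\le2|\theta|\,(a^+(z)-a^-(z)),\qquad|\theta|\le\tfrac12 .
\end{equation}
The following lemma shows that a kink at offset $\theta$ changes the values
on the grid as though the local variance were $a(z,\theta)$. Here $\S^+$
serves only to record those values.

\begin{lemma}\label{step}
Let $J\subset(0,\infty)$ be a compact interval. Uniformly in $u\in\CC$, and
in $\phi$ supported in $J$ and bounded in $C^3$,
\[
\int\phi\,(\S^+\K u-\S^+u)\,dz=\kappa\Delta\int\phi\,(zu'-u)\,dz
+\frac\Delta2\int\phi(z)\,a(z,\theta(z))\,u''(dz)+o(\Delta).
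\]
Moreover, $\|\S^\pm\K u-u\|_{L^1(J)}\le C\Delta$.
\end{lemma}
\begin{proof}
The function $f(w)=\int\phi(z)u(wz)\,dz$ is Lipschitz, and the substitution
$y=wz$ shows that its first three derivatives are bounded on
$[\frac12,\frac32]$. Its second order Taylor remainder at $1$ is thus at
most $C\min(|w-1|^2,|w-1|^3)$. Assumption \ref{assW} gives
\begin{equation}\label{s1}
\int\phi\,(\K u-u)\,dz=\kappa\Delta\int\phi\,(zu'-u)\,dz
+\frac\Delta2\int\phi\,\sigma^2z^2\,du''+o(\Delta).
\end{equation}
By Lemma \ref{gamma}(2) and $\S^+u\ge u$,
\begin{equation}\label{s2}
\int\phi\,(\S^+u-u)\,dz
=\frac\Delta2\int\phi\,\lambda^2\big(\tfrac14-\theta^2\big)\,du''+o(\Delta).
\end{equation}
Apply this to $\K u$ and use Lemma \ref{gamma}(3). We have
$\theta(y/W)^2=\fr{\theta(y)+\zeta(y)}^2$, and $\fr\cdot^2$ is bounded and
uniformly continuous. So (P1) and \eqref{tail} give
\begin{equation}\label{s3}
\int\phi\,(\S^+\K u-\K u)\,dz=\frac\Delta2\int\phi\,\lambda^2
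\big(\tfrac14-\EE\fr{\theta+\rho N}^2\big)\,du''+o(\Delta).
\end{equation}
The first claim is $\eqref{s1}-\eqref{s2}+\eqref{s3}$.

Jensen's inequality gives $\K u-u\ge-C\Delta$ on bounded sets. Together with
\eqref{s1} for some $\phi\ge\mathbf 1_J$, this yields
$\|\K u-u\|_{L^1(J)}\le C\Delta$. Finally, for $w=\K u$ we have
$\S^-w\le w\le\S^+w=\S^+\S^-w$. Lemma \ref{gamma}(2) applied to $\S^-w$
gives $\|\S^+w-\S^-w\|_{L^1(J)}\le C\Delta$.
\end{proof}

\section{Convergence}\label{secConv}

This section applies to both choices of $\S$.

\begin{lemma}\label{compact}
Every subsequence has a further subsequence along which
$v_t(z)-v(t\Delta,z)$ and $c_t(z)-v(t\Delta,z)$ tend to zero, uniformly in
$t$ and in bounded $z$. The limit $v$ is continuous, with
$v(s,\cdot)\in\CC$, $v\ge r$ and $v(1,\cdot)=r$.
\end{lemma}
\begin{proof}
Since $v_{t+1}\ge\S r$, we have $|v_t-v_{t+1}|\le|c_t-v_{t+1}|$. By Lemma
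\ref{step}, the right side has norm at most $C\Delta$ in $L^1(J)$. Hence
$\|v_t-v_{t'}\|_{L^1(J)}\le C|t-t'|\Delta$. A $2L$-Lipschitz function $f$
satisfies $\sup_J|f|\le C(\|f\|_{L^1(J)}+\|f\|_{L^1(J)}^{1/2})$, so the
Arzel\`a--Ascoli theorem applies on each $J$, and $c_t$ has the same limit
as $v_t$. The Lipschitz bound extends the convergence to $z=0$. The last two
claims follow from $\S r\to r$.
\end{proof}

Fix such a limit and let $U=O\cap\{v>r\}$. On any compact subset of $U$, we
have $v_t=c_t$ once $T$ is large.

\begin{lemma}\label{criterion}
Let $b$ be a local variance. Suppose that $a(z,\theta(z))\ge b(z)$ for
$c_t''$-almost every $z$ and all $t$. Suppose also that, for every compact
rectangle $[s_0,s_1]\times J_0\subset U$,
\begin{equation}\label{need}
\Delta\sum_{s_0\le t\Delta\le s_1}\int_{J_0}
\big(a(z,\theta(z))-b(z)\big)\,c_t''(dz)\to0.
\end{equation}
Then $v$ satisfies the conditions of Lemma \ref{verify} for $b$, and so
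$v=V_b$.
\end{lemma}
\begin{proof}
Both operators preserve the values on the grid, and $v_{t+1}\ge c_{t+1}$.
Therefore
\begin{equation}\label{grid}
\S^+c_t=\S^+\K v_{t+1}\ge\S^+\K c_{t+1}.
\end{equation}
Let $0\le\phi\in C_c^\infty(O)$ and $\phi_t=\phi(t\Delta,\cdot)$. By
\eqref{grid} and Lemma \ref{step},
\begin{multline*}
\sum_t\int\phi_t\,(\S^+c_t-\S^+c_{t+1})\,dz\\
\ge\Delta\sum_t\Big(\kappa\int\phi_t\,(zc_{t+1}'-c_{t+1})\,dz
+\frac12\int\phi_t\,b\,dc_{t+1}''\Big)+o(1).
\end{multline*}
Summation by parts shows that the left side tends to
$\iint v\,\partial_s\phi$. On the right, move the derivatives onto the
smooth factors and pass to the limit. The result is $\LL_bv\le0$ on $O$.

Now let $\phi$ be supported inside a rectangle in $U$. Then
$v_{t+1}=c_{t+1}$ on a fixed neighbourhood of its support. By \eqref{tail}
and linear growth, \eqref{grid} is an equality on the support up to
$o(\Delta)$. With \eqref{need}, the last display becomes an equality, so
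$\LL_bv=0$ on $U$.
\end{proof}

The expected result for fine grids follows at once.

\begin{theorem}\label{fine}
Replace Assumption \ref{assG} by $\sqrt T\,h(z)\to0$, uniformly on compact
subsets of $(0,\infty)$. Then $v_0^\pm\to V_{a^0}(0,\cdot)$ uniformly on
compact sets.
\end{theorem}
\begin{proof}
The left sides of \eqref{s2} and \eqref{s3} are now $o(\Delta)$. So Lemma
\ref{step} holds with $a^0(z)$ in place of $a(z,\theta)$, and Lemma
\ref{criterion} applies with $b=a^0$.
\end{proof}

\section{Lower bounds}\label{secLower}

By \eqref{convex}, the first condition of Lemma \ref{criterion} always holds
for $b=a^-$. For the second, it must be shown that most of the mass of
$c_t''$ sits near the midpoints of the cells at most dates. One step does
not achieve this. When $\rho$ is small, a kink in the interior of a cell may
hardly move.

\subsection{Entropy inequality}

For $|\theta|\le\frac12$, $i\in\ZZ$ and $X=\theta+\rho N$, define
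\begin{gather*}
P_\rho(\theta,i)=\PP([X]=i),\qquad
Y_\rho(\theta,i)=\EE\big[\fr X\bigm|[X]=i\big],\\
\ell_\rho(\theta,i)=\rho^{-2}\,\EE\big[\theta X-\tfrac12\theta^2\bigm|[X]=i\big].
\end{gather*}
These are continuous in $(\rho,\theta)$, and
\begin{equation}\label{mean}
\sum_iP_\rho(\theta,i)\,\ell_\rho(\theta,i)=\frac{\theta^2}{2\rho^2}.
\end{equation}

\begin{lemma}\label{cell}
For every $\rho_0>0$ there is $\gamma\in(0,1)$ such that, for all
$\rho\ge\rho_0$, all finitely supported probability vectors $(q_i)$ and all
$|\theta_i|\le\frac12$,
\[
\frac1{2\gamma\rho^2}\Big(\sum_iq_iY_\rho(\theta_i,i)\Big)^2\le
\sum_iq_i\Big(\log\frac{q_i}{P_\rho(\theta_i,i)}+\ell_\rho(\theta_i,i)\Big).
\]
\end{lemma}
\begin{proof}
Put
\[
\gamma=\sup_{k\ge1}\Big(\frac{\EE\min(|N|,1/(2\rho_0))^{2k}}{\EE N^{2k}}\Big)^{1/k}.
\]
Each term is less than one and the terms tend to zero, so $\gamma<1$. The
variable $\fr{\rho N}$ is symmetric, and
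$|\fr{\rho N}|\le\rho\min(|N|,1/(2\rho_0))$. Comparing power series gives
$\EE e^{\eta\fr{\rho N}}\le e^{\gamma\rho^2\eta^2/2}$ for all $\eta\in\RR$.

Let $\nu$ be the mixture, with weights $q_i$, of the laws of
$\theta_i+\rho N$ conditioned on $[\theta_i+\rho N]=i$. On the set
$\{[x]=i\}$, its density with respect to the law of $\rho N$ is
\[
\frac{q_i}{P_\rho(\theta_i,i)}\exp\Big(\frac{\theta_ix-\theta_i^2/2}{\rho^2}\Big).
\]
So the right side of the statement is the relative entropy of $\nu$ with
respect to that law. By the Gibbs variational inequality it is at least
\[
\eta\int\fr x\,\nu(dx)-\log\EE e^{\eta\fr{\rho N}}
\ge\eta\sum_iq_iY_\rho(\theta_i,i)-\tfrac12\gamma\rho^2\eta^2 .
\]
Maximize over $\eta$.
\end{proof}

Fix a compact interval $J\subset(0,\infty)$ and a smooth $\chi\ge0$
supported in its interior. Write $\chi_k=\chi(g_k)$ and $\rho_k=\rho(g_k)$,
and take $\gamma$ from Lemma \ref{cell} with $\rho_0=\min_J\rho$. If
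$c\in\S^-\CC$, then $c''$ has a single atom in each cell $I_k$, with some
mass $\mu_k\ge0$ and offset $\theta_k$. Define
\[
H(c)=\sum_k\chi_k\,\mu_k\log\mu_k,\qquad
Q(c)=\sum_k\chi_k\,\frac{\mu_k\theta_k^2}{2\rho_k^2}.
\]
Let $\JJ$ index the cells contained in the interior of $J$. There are
$O(\sqrt T)$ of them and the total mass is at most $L$, so
\begin{equation}\label{size}
\sum_{k\in\JJ}\mu_k|\log\mu_k|\le C\log T,\qquad|H(c)|+Q(c)\le C\log T.
\end{equation}
The next lemma shows that each step lowers $H+Q$ by a fixed multiple of $Q$,
up to a vanishing error.

\begin{lemma}\label{entropy}
Let $u\in\CC$ agree on $J$ with some $c\in\S^-\CC$, and put $c^*=\S^-\K u$.
Then, uniformly in $u$ and $c$,
\[
H(c^*)+\gamma^{-1}Q(c^*)\le H(c)+Q(c)+o(1).
\]
\end{lemma}
\begin{proof}
Denote the masses and offsets of $c$ by $\mu_j,\theta_j$ and those of $c^*$
by $\mu_k^*,\theta_k^*$. For $j\in\JJ$, let $y_j$ be the position of the
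atom in $I_j$, and put
\[
X_j=\theta_j+\zeta(y_j),\qquad p_j(i)=\widehat\PP([X_j]=i).
\]
By Lemma \ref{gamma}(3), $\K$ sends this atom to the cell $j+[X_j]$ at
offset $\fr{X_j}$. Along any sequence with $y_j\to y$ and
$\theta_j\to\theta$, property (P1) gives $X_j\to\theta+\rho(y)N$ in
distribution. Every sequence of atoms in $J$ has such a subsequence, so
limits obtained in this way are uniform over the atoms. Below, $k$ ranges
over the indices with $\chi_k\ne0$. These belong to $\JJ$ for large $T$.

1) Define $\tilde\mu_k$ and $\tilde\theta_k$ by
\[
\tilde\mu_k=\sum_{j\in\JJ}\mu_jp_j(k-j),\qquad
\tilde\mu_k\tilde\theta_k=\sum_{j\in\JJ}\mu_jp_j(k-j)\,Y_{\rho_k}(\theta_j,k-j).
\]
The mass of $u''$ outside the cells of $\JJ$ lies at a fixed distance from
the support of $\chi$. So \eqref{tail} gives
$\sum_k|\mu_k^*-\tilde\mu_k|=o(\Delta)$. Also, uniformly in $j$,
\[
\sum_{i:\,j+i\in\JJ}\Big|\widehat\EE\big[\fr{X_j};[X_j]=i\big]
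-p_j(i)Y_{\rho_{j+i}}(\theta_j,i)\Big|\to0,
\]
because each term tends to zero, each is at most $p_j(i)$, and the $X_j$ are
tight. With Lemma \ref{gamma}(1), this gives
$\sum_k|\mu_k^*\theta_k^*-\tilde\mu_k\tilde\theta_k|=o(1)$.

The map $(\mu,w)\mapsto w^2/\mu$ is Lipschitz on the cone $|w|\le\mu/2$. The
map $\mu\mapsto\mu\log\mu$ is $\frac12$-H\"older on $[0,L]$, and
$\sum_k|\mu_k^*-\tilde\mu_k|^{1/2}\le C(\sqrt T\Delta)^{1/2}\to0$ by the
Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{e1}
H(c^*)+\gamma^{-1}Q(c^*)=\sum_k\chi_k\Big(\tilde\mu_k\log\tilde\mu_k
+\frac{\tilde\mu_k\tilde\theta_k^2}{2\gamma\rho_k^2}\Big)+o(1).
\end{equation}

2) For each $k$ with $\tilde\mu_k>0$, apply Lemma \ref{cell} with
$\rho=\rho_k$, offsets $\theta_{k-i}$, and weights
$q_i=\mu_{k-i}p_{k-i}(i)/\tilde\mu_k$ for $k-i\in\JJ$. Multiply by
$\chi_k\tilde\mu_k$ and sum over $k$. This bounds the sum in \eqref{e1} by
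\begin{equation}\label{e2}
\sum_{j\in\JJ}\mu_j\log\mu_j\sum_i\chi_{j+i}\,p_j(i)+\sum_{j\in\JJ}\mu_jR_j,
\end{equation}
where
\[
R_j=\sum_{i:\,j+i\in\JJ}\chi_{j+i}\,p_j(i)
\Big(\log\frac{p_j(i)}{P_{\rho_{j+i}}(\theta_j,i)}
+\ell_{\rho_{j+i}}(\theta_j,i)\Big).
\]

3) The function $\chi$ is Lipschitz, the cells meeting its support have
length $O(\sqrt\Delta)$, and $\widehat\EE|1/W-1|\le\EE|W-1|=O(\sqrt\Delta)$.
So $\sum_i\chi_{j+i}p_j(i)=\chi_j+O(\sqrt\Delta)$. By \eqref{size}, the
first sum in \eqref{e2} is $H(c)+O(\sqrt\Delta\log T)$.

In $R_j$, the logarithm tends to zero for each fixed $i$. The whole bracket
is at most $C(1+i^2)$, since $p_j(i)\le1$ and the Gaussian density gives
$-\log P_\rho(\theta,i)+|\ell_\rho(\theta,i)|\le C(1+i^2)$ for
$\rho\in\rho(J)$. By (P2), the terms with large $|i|$ therefore have a
uniformly small upper bound. With \eqref{mean}, this gives
$R_j\le\chi_j\theta_j^2/(2\rho_j^2)+o(1)$ uniformly in $j$. So the second
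sum in \eqref{e2} is at most $Q(c)+o(1)$.
\end{proof}

\subsection{Modified value functions}

The main result follows by summing over the dates.

\begin{theorem}\label{lower}
Under Assumptions \ref{assW} and \ref{assG},
$v_t^-(z)-V_{a^-}(t\Delta,z)\to0$, uniformly in $t$ and in bounded $z$.
\end{theorem}
\begin{proof}
Take a limit $v$ from Lemma \ref{compact} and a compact rectangle
$[s_0,s_1]\times J_0\subset U$. Choose $J$ containing $J_0$ in its interior,
with $[s_0,s_1]\times J\subset U$, and choose $\chi$ equal to one near
$J_0$. For large $T$ and $s_0\le t\Delta\le s_1$, the functions $v_{t+1}$
and $c_{t+1}$ agree on $J$. Lemma \ref{entropy} gives
\[
(\gamma^{-1}-1)\,Q(c_t)\le(H+Q)(c_{t+1})-(H+Q)(c_t)+o(1).
\]
Sum over these dates and use \eqref{size} to obtain
\[
\Delta\sum_{s_0\le t\Delta\le s_1}\int_{J_0}\theta(z)^2\,c_t''(dz)
\le C\Delta\log T+o(1)\to0 .
\]
By \eqref{convex} and the Cauchy--Schwarz inequality, \eqref{need} holds for
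$b=a^-$. Lemma \ref{criterion} identifies every limit as $V_{a^-}$.
\end{proof}

\section{Upper bounds}\label{secUpper}

For interpolation, the position of the kinks is known in advance.

\begin{theorem}\label{upper}
Under Assumptions \ref{assW} and \ref{assG},
$v_t^+(z)-V_{a^+}(t\Delta,z)\to0$, uniformly in $t$ and in bounded $z$.
\end{theorem}
\begin{proof}
The measure $c_t''$ is carried by the grid, where $\theta=\frac12$. Apply
Lemma \ref{compact}, and then Lemma \ref{criterion} with $b=a^+$.
\end{proof}

It follows that the condition in Theorem \ref{fine} is sharp for both
schemes.

\begin{theorem}\label{sharp}
Let $r(z)=(K-z)^+$ and $z>K>0$. Then
\[
V_{a^-}(0,z)<V_{a^0}(0,z)<V_{a^+}(0,z).
\]
In particular, on equally spaced grids with $Th^2$ bounded, each of
$v_0^\pm(z)$ converges to the true American price if and only if $Th^2\to0$.
\end{theorem}
\begin{proof}
Let $(b_1,b_2)$ be $(a^-,a^0)$ or $(a^0,a^+)$, and put $V=V_{b_1}$. The
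proofs above show that $V$ is convex in $z$ and solves $\LL_{b_1}V=0$ on
$O\cap\{V>r\}$. It is smooth there by interior parabolic regularity. The
diffusion falls below $K$ before expiry with positive probability, so
$V>0=r$ on $[0,1)\times(K,\infty)$.

Run the diffusion with local variance $b_2$ until the first time $\tau$ at
which $V=r$. It\^o's formula, with localization, gives
\[
V_{b_2}(0,z)\ge\EE[e^{-\kappa\tau}r(Z_\tau)]
=V(0,z)+\frac12\EE\int_0^\tau e^{-\kappa s}(b_2-b_1)(Z_s)\,V_{zz}(s,Z_s)\,ds .
\]
The process visits any open subset of $(0,1)\times(K,\infty)$ before $\tau$
with positive probability. So the last term is positive unless $V_{zz}=0$ on
this strip. In that case the bounded function $V$ would not depend on $z$
there. The equation would read $V_s=\kappa V$ with terminal value zero,
which contradicts $V>0$.

For the second claim, pass to subsequences along which $Th^2$ converges and
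apply Theorems \ref{fine}, \ref{lower} and \ref{upper}.
\end{proof}

\section{Several assets}\label{secMulti}

In Theorem \ref{lower}, the nonlinearity of the tangent operator disappears
in the limit. This section shows that it survives when $d\ge2$, already for
a European claim on a Brownian motion.

Let $N$ now be standard normal in $\RR^d$ and put
$\K w(x)=\EE w(x+\sqrt\Delta N)$. Let $\S w$ be the maximum of the tangent
planes of $w$ at the points of $h\ZZ^d$, where $h=\lambda\sqrt\Delta$ and
$\lambda>0$ is constant. The scheme is $v_T=\S r$, $v_t=\S\K v_{t+1}$. For a
positive definite matrix $A$, write $|x|_A^2=x^\top Ax$ and define
\[
G(A)=\tfrac12\EE\min_{g\in\lambda\ZZ^d}|N-g|_A^2,\qquad
F(A)=\tfrac12\tr A-G(A)
=\EE\max_{g\in\lambda\ZZ^d}\big(g^\top AN-\tfrac12|g|_A^2\big).
\]
Thus $2G(A)$ is the mean squared error of a lattice quantizer in the metric
$A$ (see \cite{cs}).

\subsection{A nonlinear limit}

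Fix $\alpha\in(0,1)$. The error $w-\S w$ oscillates at scale $h$, so it is
measured only at points related by a symmetry of the grid. For continuous
$f$, let $\|f\|_*$ be the least $B$ such that $|f|\le B$ and
\[
|f(x)-f(y)|\le B(|x-y|+h)^\alpha\quad\text{whenever $x-y$ or $x+y$ lies in }h\ZZ^d .
\]
This is at most the H\"older norm $\|f\|_{C^\alpha}$. Matrices carry the
operator norm. Let $\bar f(x)$ be the average of $f$ over
$x+[-\frac h2,\frac h2]^d$. The next lemma adapts the classical Schauder
estimate to $\|\cdot\|_*$.

\begin{lemma}\label{schauder}
If $\lambda\le1$, $k\le T$ and $\|f_j\|_*\le1$ for all $j$, then
$\|\Delta\sum_{j=1}^kD^2\K^jf_j\|_*\le C(d,\alpha)$.
\end{lemma}
\begin{proof}
Write $s=j\Delta$, so that $h\le\sqrt s$, and let $p_s$ be the Gaussian
kernel of $\K^j$. We have $|\nabla\bar f_j|\le Ch^{\alpha-1}$, and
$|\bar f_j(x+g)-\bar f_j(x)|\le(2|g|)^\alpha$ for $g\in h\ZZ^d$. Hence
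$\|\bar f_j\|_{C^\alpha}\le C$. Since the derivatives of $p_s$ integrate to
zero,
\[
|D^2\K^j\bar f_j|\le Cs^{\alpha/2-1},\qquad|D^3\K^j\bar f_j|\le Cs^{(\alpha-3)/2}.
\]
Use the first bound for $s\le|x-y|^2$ and the second for larger $s$. This
shows that $\Delta\sum_jD^2\K^j\bar f_j$ is bounded in $C^\alpha$.

The remainder is $D^2\K^j(f_j-\bar f_j)=E_j*f_j$, where the kernel
$E_j=D^2p_s-\overline{D^2p_s}$ is even and satisfies
$\int|E_j(z)|(1+|z|/\sqrt s)\,dz\le Chs^{-3/2}$. If $y=g\pm x$ with
$g\in h\ZZ^d$, evenness gives
\[
|E_j*f_j(x)-E_j*f_j(y)|\le\int|E_j(z)|\,|f_j(x-z)-f_j(y\mp z)|\,dz,
\]
and the last factor is at most $(|x-y|+2|z|+h)^\alpha$. Therefore
\[
\Delta\|E_j*f_j\|_*\le C\Delta hs^{-3/2}(\sqrt s/h)^\alpha\le Cj^{-(3-\alpha)/2},
\]
which is summable.
\end{proof}

\begin{theorem}\label{nonlinear}
Let $r\in C^2(\RR^d)$ satisfy $D^2r\ge2\beta I$ with $\beta>0$, and suppose
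$M=\beta+\|D^2r\|_{C^\alpha}$ is finite. There is
$\lambda_0=\lambda_0(d,\alpha,\beta,M)>0$ such that, for
$\lambda\le\lambda_0$, the equation
\[
\partial_su=F(D^2u),\qquad u(0,\cdot)=r
\]
has exactly one classical solution on $[0,1]\times\RR^d$ with $u-r$ bounded
and $\beta I\le D^2u\le MI$. Moreover, $v_0\to u(1,\cdot)$ uniformly on
compact sets.
\end{theorem}
\begin{proof}
Put $w_0=r$ and $w_{k+1}=\K\S w_k$, so that $v_{T-k}=\S w_k$. Let
$e_k=w_k-\S w_k$.

1) We show by induction that $\|D^2w_k-D^2\K^kr\|_*\le\beta$. This bound
implies $\beta I\le D^2w_k\le MI$ and $\|D^2w_k\|_*\le M$. By Taylor's
formula,
\[
e_k(x)=\min_{g\in h\ZZ^d}\int_0^1(1-\eta)\,(x-g)^\top
D^2w_k\big(g+\eta(x-g)\big)(x-g)\,d\eta .
\]
Comparison with the nearest grid point shows that every minimizer satisfies
$|x-g|\le Rh$, where $R=\frac12\sqrt{dM/\beta}$. If $y=g'\pm x$ with
$g'\in h\ZZ^d$, pair the candidate $g$ for $x$ with the candidate $g'\pm g$
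for $y$. The Hessians are then evaluated at points related by the same
symmetry and at most $|x-y|+2Rh$ apart. Hence $\|e_k\|_*\le Ch^2$. Now
\[
w_{k+1}=\K^{k+1}r-\sum_{j=1}^{k+1}\K^je_{k+1-j},
\]
so Lemma \ref{schauder} gives
$\|D^2w_{k+1}-D^2\K^{k+1}r\|_*\le C\lambda^2$. Here $C$ depends only on
$d,\alpha,\beta,M$, and the induction closes for small $\lambda_0$.

2) Write $w=w_k$. For grid points $g\ne g'$, Taylor's formula over the cube
gives
\[
|\nabla\bar w(g)-\nabla w(g)|\le Ch^{1+\alpha},\qquad
|(\bar w-w)(g)-(\bar w-w)(g')|\le Ch^2|g-g'|^\alpha .
\]
The first bound compares $D^2w$ at $g+z$ and $g-z$. The second compares it
at $g+z$ and $g'+z$. As in Lemma \ref{schauder},
$\|D^2\bar w\|_{C^\alpha}\le C$.

Let $q$ be the quadratic with Hessian $A=D^2\bar w(g')$ which has the same
value and gradient as $w$ at $g'$. The preceding bounds give
\[
|w(g)-q(g)|\le C|g-g'|^{2+\alpha},\qquad
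|\nabla w(g)-\nabla q(g)|\le C|g-g'|^{1+\alpha}.
\]
The maxima defining $\S w(x)$ and $\S q(x)$ are both attained within $Rh$ of
$x$, so $|\S w-\S q|(x)\le C(|x-g'|+h)^{2+\alpha}$. By the definition of
$F$, $\K\S q(g')=w(g')+\Delta F(A)$. Thus, at every grid point,
\begin{equation}\label{cons}
w_{k+1}=w_k+\Delta F(D^2\bar w_k)+O(\Delta^{1+\alpha/2}).
\end{equation}

3) Everywhere, $|w_{k+1}-w_k|\le|\K w_k-w_k|+|\K e_k|\le C\Delta$ and
$|\S w_k-\bar w_k|\le Ch^2$. So the functions $\bar w_k-r$ are bounded in
$C^{2,\alpha}$ and Lipschitz in $s=k\Delta$. By the Arzel\`a--Ascoli theorem
and interpolation, a subsequence of $\bar w_{\lfloor sT\rfloor}$ converges
locally uniformly, together with two space derivatives, to some $u$. Summing
\eqref{cons} gives $u(s,\cdot)=r+\int_0^sF(D^2u)\,ds'$. Hence $u$ is a
solution of the stated kind.

4) It remains to prove uniqueness. If $\beta I\le A\le MI$, the minimizer in
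$G(A)$ lies within $R\lambda$ of $N$. So $G$ is Lipschitz on this set of
matrices with constant $R^2\lambda^2/2$, which is at most $\frac14$ for
small $\lambda_0$. For two such matrices we can then write
$F(A)-F(A')=\tr(\Gamma(A-A'))$, with $\Gamma$ symmetric and
$\frac14I\le\Gamma\le\frac34I$. The difference of two solutions is therefore
a bounded classical solution of a linear parabolic equation with bounded
coefficients and zero initial data. It vanishes by the maximum principle.
\end{proof}

\subsection{Failure of monotonicity}

The equation above is parabolic on the Hessians which occur in Theorem
\ref{nonlinear}. The next result shows that it is not parabolic on all
positive definite matrices, however small $\lambda$ is.

\begin{theorem}\label{reverse}
Let $d\ge2$ and $\lambda>0$. If $r(x)=\frac12|x|_A^2$, then $v_0=\S r+F(A)$
for every $T$. Moreover, there are positive definite matrices $A\le A'$ with
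$F(A)>F(A')$.
\end{theorem}
\begin{proof}
The function $e=r-\S r=\frac12\min_{g\in h\ZZ^d}|x-g|_A^2$ is even and
periodic. So at each grid point $\K e$ has gradient zero and value
$\Delta G(A)$. It follows that $\K\S r=r+\frac\Delta2\tr A-\K e$ has the
same tangent planes on the grid as $r+\Delta F(A)$. The first claim follows
by induction.

Take $b=(1,\sqrt2,0,\dots,0)^\top$ and $A_\varepsilon=bb^\top+\varepsilon I$.
The set $\{b^\top g:g\in\lambda\ZZ^d\}$ is dense in $\RR$. By dominated
convergence, $G(A_\varepsilon)\to0$, and so $F(A_\varepsilon)\to\frac32$ as
$\varepsilon\to0$.

On the other hand, the periodized density of $N$ is bounded, so
\[
\PP\big(\min_g|N-g|_A\le\eta\big)\le C\eta^d(\det A)^{-1/2}.
\]
Choosing $\eta$ to make the right side $\frac12$ gives
$G(A)\ge C^{-1}(\det A)^{1/d}$. Hence
\[
F(A_\varepsilon)\le\tfrac32+\tfrac12d\varepsilon-C^{-1}\varepsilon^{1-1/d}<\tfrac32
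\]
for small $\varepsilon$. Fix such an $\varepsilon$, and take
$A'=A_\varepsilon$ and $A=A_{\varepsilon'}$ with $\varepsilon'$ sufficiently
small.
\end{proof}

Since $\S r(0)=0$, the smaller of these two payoffs receives the larger
price at the origin. So no model, with or without a controller, reproduces
the limiting prices of all convex payoffs.

\section{Numerical demonstration}\label{secNum}

Return to one asset. The Fourier series of $\fr x^2$ turns \eqref{atheta}
into
\begin{align*}
a^-&=\sigma^2z^2-\frac{\lambda^2}{12}
-\frac{\lambda^2}{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}e^{-2\pi^2k^2\rho^2},\\
a^+&=\sigma^2z^2+\frac{\lambda^2}{6}
-\frac{\lambda^2}{\pi^2}\sum_{k\ge1}\frac{1}{k^2}e^{-2\pi^2k^2\rho^2}.
\end{align*}
For $\rho\ge1$ the last terms are below $3\cdot10^{-10}\lambda^2$ in size.
To this accuracy the tangents remove the variance $h^2/12$ at each step,
which is the amount in Sheppard's correction for grouped data, and
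interpolation adds twice as much.

On a geometric grid, $\lambda(z)=\lambda_1z$ and $\rho$ is constant. Both
limits are then Black--Scholes prices, with the volatilities $\sigma^\pm$
shown in Table \ref{tab}. Since
$(\sigma^-)^2=\lambda_1^2\,\EE\psi(\sigma N/\lambda_1)$ increases
continuously from $0$ to $\infty$ with $\sigma$, exactly one inflated input
volatility makes the tangent scheme converge to a prescribed Black--Scholes
model. Its output is then no longer a guaranteed lower bound.

\begin{table}[h]
\caption{Limiting volatilities on a geometric grid.}\label{tab}
\begin{tabular}{l|ccccc}
$\lambda_1/\sigma$&0.5&1&2&4&6\\\hline
$\sigma^-/\sigma$&0.990&0.957&0.818&0.369&0.096\\
$\sigma^+/\sigma$&1.021&1.080&1.290&1.787&2.188
\end{tabular}
\end{table}

The following comparison is only a rough check. The one year put in
\cite[Table 1]{yee} has $\sigma=0.2$, $T=50$ and $h=0.1$, so that
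$\lambda^2=0.5$. At $z=K=40$, the formulas shift the volatility by
$-6.5\cdot10^{-5}$ and $1.3\cdot10^{-4}$. With a vega of about $15$, this
suggests errors of $-0.001$ and $0.002$. Measured against the dense grid,
the reported errors are about $-0.0012$ and $0.0036$. These also contain the
error of a finite disturbance sampling, which vanishes under Assumption
\ref{assW}.

\section{Conclusion}\label{secEnd}

When the mesh is comparable to the square root of the time step, convex
function approximation changes the model. With one asset, the change is
governed by the position of the kinks inside the cells. Interpolation places
them at the endpoints, where the variance \eqref{atheta} is largest. The
tangent scheme moves them to the midpoints, where it is smallest. With
several assets, the lost variance depends on the Hessian of the value
function, and the limit is nonlinear.

No rate is proved for Theorem \ref{lower}. The case $Th^2\to\infty$ is not
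treated, and neither is a sampling of fixed size, since Lemma \ref{cell}
uses the Gaussian law. For several assets, early exercise and nearly
degenerate Hessians remain open. Theorem \ref{reverse} indicates that the
latter will need more than a parabolic equation.

\begin{thebibliography}{99}
\bibitem{agl} M. Akian, S. Gaubert and A. Lakhoua, \emph{The max-plus finite
element method for solving deterministic optimal control problems: basic
properties and convergence analysis}, SIAM J. Control Optim. 47 (2008).
\bibitem{bs} G. Barles and P. E. Souganidis, \emph{Convergence of
approximation schemes for fully nonlinear second order equations},
Asymptotic Anal. 4 (1991).
\bibitem{cs} J. H. Conway and N. J. A. Sloane, \emph{Sphere packings,
lattices and groups}, 3rd ed., Springer, 1999.
\bibitem{dj} K. Debrabant and E. R. Jakobsen, \emph{Semi-Lagrangian schemes
for linear and fully non-linear diffusion equations}, Math. Comp. 82 (2013).
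\bibitem{fvz} P. A. Forsyth, K. R. Vetzal and R. Zvan, \emph{Convergence of
numerical methods for valuing path-dependent options using interpolation},
Rev. Derivatives Res. 5 (2002).
\bibitem{gpv} M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan,
\emph{Nonlinear diffusion limit for a system with nearest neighbor
interactions}, Comm. Math. Phys. 118 (1988).
\bibitem{hinz} J. Hinz, \emph{Optimal stochastic switching under convexity
assumptions}, SIAM J. Control Optim. 52 (2014).
\bibitem{im} K. It\^o and H. P. McKean, \emph{Diffusion processes and their
sample paths}, Springer, 1965.
\bibitem{jm} A. Javeed and J. Milz, \emph{Sampling error in time-discretized
stochastic optimal control}, arXiv:2611.31632 (2026).
\bibitem{jp} B. Jourdain and G. Pag\`es, \emph{Convex order, quantization
and monotone approximations of ARCH models}, arXiv:1910.00799 (2019).
\bibitem{kd} H. J. Kushner and P. Dupuis, \emph{Numerical methods for
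stochastic control problems in continuous time}, 2nd ed., Springer, 2001.
\bibitem{yee} J. Yee, \emph{Convex function approximations for Markov
decision processes}, arXiv:1712.00970 (2017).
\end{thebibliography}
\end{document}
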